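# The Memory Complexity of One-Pass Algorithms for Updating Posterior Distributions in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian online learning replaces the data seen so far by a small summary, from which an approximate posterior is computed. Recent online Bernstein–von Mises theorems show that a Gaussian summary reproduces the full posterior in total variation when the sample size $n$ exceeds the square of the dimension $d$, up to logarithmic factors. In this paper, we determine what is possible with arbitrary summaries, in logistic regression with Gaussian design. For $d\ll n\ll d^2$, we prove that a one-pass algorithm needs order $\min\{nd,\,d^4/n\}$ bits of memory to attain any total variation error bounded away from one, and we construct an algorithm that matches this bound within a factor $\log n$. For $n\gg d^2\log d$, order $d\log n$ bits are necessary and sufficient. Thus the memory requirement rises to $d^{5/2}$ at $n=d^{3/2}$, decreases to $d^2$ as more data become available, and then drops to nearly linear. In particular, the exponent in the condition $n\gg d^2$ cannot be improved by any one-pass method with nearly quadratic memory. With two passes, nearly quadratic memory suffices as soon as $n\gg d^{3/2}$.

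**Keywords:** Bayesian online learning, streaming algorithm, memory lower bound, Bernstein–von Mises theorem, logistic regression.

## 1. Introduction

The work of Opper [19] formulated online learning as a recursion on distributions. Each observation is absorbed by Bayes' rule, the result is projected onto a tractable family, and the observation is discarded. Streaming variational Bayes [5], variational continual learning [18] and the recursive variational Gaussian approximation [12] share this form. Coresets [10] and polynomial approximate sufficient statistics [9] keep other summaries of the past. In each case one would like to know whether the final output is close to the posterior given all the data.

Lee, Choi and Chae [13] proved such a result in total variation for Gaussian variational updates with mini-batches of size $\gg d^3$, and asked for a procedure that takes one observation at a time. Lee, Choi, Kim and Chae [14] supplied one. Under their regularity conditions, its error is of order $d\log^2 n/\sqrt n$, plus that of the batch normal approximation. This requires $n\gg d^2$, a condition that also appears in the batch theory of the Laplace approximation [11]. These results leave open whether the condition comes from the Gaussian approximation or from the streaming constraint. More generally, how much must a one-pass algorithm remember in order to recover the posterior?

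Existing memory lower bounds do not answer this question. The bounds for parity learning and linear prediction [21, 22, 7] concern point estimates and are at most quadratic in $d$. Those for the logistic loss [17, 8] concern worst-case data sets and approximation of the loss value. In the model studied here, the data are independent and well specified, and the parameter can be estimated at the rate $\sqrt{d/n}$ with $O(d\log n)$ bits.

In this paper, we answer the question for logistic regression with Gaussian design. If $n=d^\alpha$, the optimal memory is $d^{\mu(\alpha)+o(1)}$ bits, where

$$
\mu(\alpha)=\begin{cases}1+\alpha, & 1<\alpha\le 3/2,\\ 4-\alpha, & 3/2\le\alpha<2,\\ 1, & \alpha>2.\end{cases}\tag{1.1}
$$

The lower bound allows unlimited computation, free randomness and arbitrary output distributions. To our knowledge, it is the first superquadratic memory lower bound for posterior approximation in a regular parametric model with independent data.

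The paper is organized in the following way. Section 2 reviews the model and the inequalities that we use. Section 3 defines one-pass schemes and introduces a buffered expansion scheme. Sections 4 and 5 state the lower and upper bounds. Section 6 applies them to existing types of summaries, and Section 7 concludes. The appendices contain the proofs.

## 2. Reviews on Bayesian logistic regression and log-concave distributions

Let $b(z)=\log(1+e^z)$ and $\sigma=b'$, so that $0<\sigma'\le1/4$ and $|\sigma''|\le1$. We work under the following assumptions.

(A1): The parameter $\theta$ is drawn from the prior $N(0,I_d/d)$.

(A2): Given $\theta$, the pairs $(x_t,y_t)\in\mathbb R^d\times\{0,1\}$, $1\le t\le n$, are independent, with $x_t\sim N(0,I_d)$ and $P(y_t=1\mid x_t,\theta)=\sigma(x_t\cdot\theta)$.

The scaling in (A1) makes $x_t\cdot\theta$ of order one. With $S_t=\sum_{s\le t}y_sx_s$, the posterior $\pi_n$ has density proportional to $e^{-U}$, where

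$$
U(\vartheta)=\frac d2|\vartheta|^2-S_n\cdot\vartheta+\sum_{t=1}^n b(x_t\cdot\vartheta).
$$

Since $\pi_n$ is the conditional law of $\theta$ given the data $D$, every measurable $h\ge0$ satisfies

$$
E\int h(\vartheta,D)\,\pi_n(d\vartheta)=E\,h(\theta,D).\tag{2.1}
$$

Define

$$
F(\vartheta)=E\,b(x_1\cdot\vartheta),\qquad f_t(\vartheta)=b(x_t\cdot\vartheta)-F(\vartheta),\qquad \Theta=\{\vartheta:|\vartheta|\le2\}.
$$

The function $F$ is radial and is given by a one-dimensional integral. We have $\nabla F(\theta)=E[y_tx_t\mid\theta]$ and $P(\theta\notin\Theta)\le e^{-cd}$. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They are absolute unless another dependence is indicated. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_{TV}\in[0,1]$ for the total variation distance.

Suppose that a probability measure $\nu$ has density proportional to $e^{-V}$ on a convex set, on which $\nabla^2V\succeq\lambda I$ with $\lambda>0$. The Poincaré and logarithmic Sobolev inequalities [4, 3] state that

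$$
\operatorname{Var}_\nu(h)\le\frac1\lambda\int|\nabla h|^2d\nu,\qquad 
D_{KL}(\nu'\|\nu)\le\frac1{2\lambda}\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu'.\tag{2.2}
$$

We also use Pinsker's inequality $2d_{TV}^2\le D_{KL}$. A $k\times d$ standard Gaussian matrix with $k\ge d$ has operator norm at most $3\sqrt k$ with probability at least $1-2e^{-ck}$ [23]. Finally, the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Hence a Gaussian vector $Y$ with any mean and covariance $\delta^2I_q$ satisfies

$$
\sup_vP(|Y-v|\le\varrho)\le\Big(\frac{e\varrho^2}{q\delta^2}\Big)^{q/2}.\tag{2.3}
$$

## 3. The one-pass scheme

### 3.1. The general scheme

A one-pass scheme with $M$ bits of memory has states $w_t\in\{0,1\}^M$ and a random seed $\omega$ that is independent of $(\theta,D)$. Starting from a fixed $w_0$, it computes

$$
w_t=\Phi_t(w_{t-1},x_t,y_t,\omega),\qquad t=1,\dots,n,
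$$

and outputs a probability measure $Q=Q(w_n,\omega)$ on $\mathbb R^d$. The maps $\Phi_t$ and $Q$ are arbitrary measurable maps, which may depend on $n$ and $d$. The seed and the work space within a step are not charged to the memory.

The risk of the scheme is $E\,d_{TV}(Q,\pi_n)$. For $\varepsilon\in(0,1)$, let $M_\varepsilon(n,d)$ be the smallest $M$ for which some scheme has risk at most $\varepsilon$.

### 3.2. The buffered expansion scheme

Let $\hat\theta_0=0$, and define the pilot estimator

$$
\hat\theta_t=\arg\min_{\vartheta\in\Theta}\{F(\vartheta)-\vartheta\cdot S_t/t\}.\tag{3.1}
$$

Fix a buffer size $m\le n$ and a degree $p\in\{1,2\}$. The scheme maintains $S_t$ and stores $x_1,\dots,x_m$. For each $t>m$, it forms the Taylor polynomial $T_t$ of degree $p$ of $f_t$ at $\hat\theta_{t-1}$, and adds its coefficients to a running total. The output is the distribution on $\Theta$ with density proportional to $e^{-\tilde U}$, where

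$$
\tilde U(\vartheta)=\frac d2|\vartheta|^2-S_n\cdot\vartheta+\sum_{t\le m}b(x_t\cdot\vartheta)+(n-m)F(\vartheta)+\sum_{t>m}T_t(\vartheta).\tag{3.2}
$$

Every stored coordinate and every increment of a running total is rounded to the grid $n^{-5}\mathbb Z$. If some $|x_t|$ exceeds $n$, the scheme enters a failure state and outputs the prior. For $n\ge d$, all stored numbers are then $O(n^3)$. The memory is therefore $O((md+d^p)\log n)$ bits.

Replacing $\sum_tb(x_t\cdot\vartheta)$ by $nF(\vartheta)$, as in (3.1), is the expected log-likelihood approximation of [20]. Polynomial surrogates for log-likelihood terms appear in [2, 9, 14]. The scheme (3.2) expands only the centered terms $f_t$, so that its errors form a martingale.

## 4. Lower bounds on the memory of one-pass schemes

Our main result is the following theorem.

**Theorem 4.1.** *Assume (A1), (A2). For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that, whenever $C_\varepsilon d\le n\le d^2/C_\varepsilon$,*

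$$
M_\varepsilon(n,d)\ge c_\varepsilon\min\Big\{nd,\ \frac{d^4}{n}\Big\}.
$$

**Remark 4.1.** The bound results from comparing a statistical scale with a computational one. On the statistical side, the posterior has width $n^{-1/2}$ in each direction. To locate it, a scheme must know the gradient of the log-likelihood near $\theta$ to accuracy about $\sqrt n$.

On the computational side, after $m$ observations the scheme knows $\theta$ only to accuracy $\sqrt{d/m}$. Over a region of this size, the gradient contributed by those observations has a random nonlinear part whose squared norm is of order $m\cdot d\cdot(d/m)^2=d^3/m$. We show that predicting this part accurately requires order $md$ bits. It matters as long as $d^3/m\gg n$, which leads to $m\asymp\min\{n,d^3/n\}$. The proof uses the memory constraint at only one time, namely $2m$.

The next bound accounts for the cost of describing the output, and holds for large $n$ as well.

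**Proposition 4.1.** *Assume (A1), (A2). For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that $M_\varepsilon(n,d)\ge c_\varepsilon d\log(n/d)$ whenever $d\ge C_\varepsilon$ and $n\ge C_\varepsilon d$.*

## 5. Upper bounds for the buffered expansion scheme

**Theorem 5.1.** *Assume (A1), (A2) and $n\ge Cd$. The scheme of Section 3.2 satisfies*

$$
E\,d_{TV}(Q,\pi_n)\le Ce^{-cd}+\frac{C}{n^2}+
\begin{cases}
C\sqrt{d^3/(n(m+d))}, & p=2,\ m\le n/2,\\[2pt]
C\sqrt{d^2\log(1+n/d)/n}, & p=1,\ m=0,\\[2pt]
0,& m=n.
\end{cases}\tag{5.1}
$$

*Consequently, for every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for $d\ge C_\varepsilon$ and $n\ge C_\varepsilon d$,*

$$
M_\varepsilon(n,d)\le C_\varepsilon\min\Big\{nd,\ d^2+\frac{d^4}n\Big\}\log n.
$$

*If in addition $n\ge C_\varepsilon d^2\log d$, then $M_\varepsilon(n,d)\le C_\varepsilon d\log n$.*

**Remark 5.1.** For $n\le d^2$ we have $d^2\le d^4/n$. Theorems 4.1 and 5.1 therefore agree within a factor $\log n$ on the whole range of Theorem 4.1. For $n\ge C_\varepsilon d^2\log d$, Proposition 4.1 and Theorem 5.1 agree within a constant factor.

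The upper bounds use the known design distribution through $F$, and they are averages over the prior. The lower bounds hold even with these advantages. In particular, for large $d$ they apply to any scheme whose frequentist risk is at most $\varepsilon$ for every fixed $\theta\in\Theta$.

We next allow the scheme to read the same data twice, under the same memory constraint.

**Proposition 5.1.** *Assume (A1), (A2) and $n\ge Cd$. There is a two-pass scheme with $O(d^2\log n)$ bits of memory and risk at most $Ce^{-cd}+Cd^{3/2}/n$.*

**Remark 5.2.** For $n=d^\alpha$ with $3/2<\alpha<2$, the posterior thus has an accurate description with $O(d^2\log n)$ bits, while finding one in a single pass takes order $d^{4-\alpha}$ bits. The extra memory is needed because the early observations arrive before the scheme knows where their likelihood will have to be evaluated.

## 6. Application on Gaussian filters and coresets

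**Corollary 6.1.** *Assume (A1), (A2). Fix $\alpha>1$ with $\alpha\ne2$, and let $n=\lfloor d^\alpha\rfloor$ and $d\to\infty$. For every $\varepsilon\in(0,1)$,*

$$
\frac{\log M_\varepsilon(n,d)}{\log d}\to\mu(\alpha),
$$

*with $\mu$ given by (1.1). If $\alpha<2$, every sequence of one-pass schemes with $o(d^{\mu(\alpha)})$ bits of memory has risk tending to one.*

The first assertion combines Theorems 4.1 and 5.1 with Proposition 4.1. The second holds because Theorem 4.1 applies to every $\varepsilon<1$.

**Remark 6.1.** A Gaussian filter whose mean and covariance are stored with polylogarithmically many bits per entry uses $d^{2+o(1)}$ bits. Since $\mu(\alpha)>2$ for $1<\alpha<2$, its output is asymptotically singular to the posterior in this range, whatever update rule it uses. The same holds for mixtures of $d^{o(1)}$ Gaussians, and after adding mini-batches or a replay buffer of $d^{1+o(1)}$ observations. In the range of Theorem 4.1, a streaming coreset stored with $O(\log n)$ bits per entry must at some time hold at least order $\min\{n,d^3/n\}/\log n$ points.

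## 7. Conclusion

We have determined the memory exponent of one-pass posterior approximation in logistic regression with Gaussian design, for every sample size $n=d^\alpha$ with $\alpha>1$ and $\alpha\neq2$. Below $n=d^{3/2}$, storing the data is optimal up to a logarithmic factor. Between $d^{3/2}$ and $d^2$, it is optimal in the same sense to store about $d^3/n$ early observations and a quadratic summary of the rest. Above $d^2\log d$, two vectors suffice.

Our bounds leave a factor $\log n$ in the first two regimes, and do not locate the drop within the window $d^2\lesssim n\lesssim d^2\log d$. They concern schemes that output a distribution, and make no claim about the weaker task of producing a single posterior draw.

## Appendix A. Proofs in Section 4

We first record the regularity of the pilot estimator and of the posterior.

**Lemma A.1.**

*(i) There is an absolute constant $c_0>0$ with $\nabla^2F\succeq c_0I$ on $\Theta$. For $\theta\in\Theta$ and $t\ge0$,*

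$$
E\big[|\hat\theta_t-\theta|^4\mid\theta\big]\le C\Big(\frac d{d+t}\Big)^2.
$$

*This remains true if $S_t$ in (3.1) is perturbed by a vector of norm at most one.*

*(ii) If $n\ge Cd$, there is an event $\mathcal G$, determined by the data, with $P(\mathcal G^c)\le Ce^{-cn}$, on which $\nabla^2U\preceq4nI$ on $\mathbb R^d$ and $\nabla^2U\succeq cnI$ on $\Theta$.*

*Proof.* (i) Let $\vartheta\in\Theta$, $|u|=1$ and $g\sim N(0,1)$. Then

$$
u^\top\nabla^2F(\vartheta)u\ge\tfrac14\sigma'(4)\{P(|g|\ge1/2)-P(|g|\ge2)\}>0.
$$

By strong convexity, the minimizer of $F(\vartheta)-s\cdot\vartheta$ over $\Theta$ is a $c_0^{-1}$-Lipschitz function of $s$. It equals $\theta$ at $s=\nabla F(\theta)$. Given $\theta$, the vector $S_t-t\nabla F(\theta)$ is a sum of $t$ independent centered vectors whose norms have fourth moments $O(d^2)$. Its norm therefore has fourth moment $O(t^2d^2)$, also after the perturbation. Combining this with $|\hat\theta_t-\theta|\le4$ proves (i).

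(ii) The design matrix has norm at most $3\sqrt n$ with the required probability. This gives $\nabla^2U\preceq(d+9n/4)I\preceq4nI$. It also shows that, for each $\vartheta\in\Theta$, at most $n/4$ indices have $|x_t\cdot\vartheta|>12$.

The sets $\{x:|x\cdot u|\ge1/2\}$, $|u|=1$, form a class of VC dimension $O(d)$, and each has Gaussian measure above $0.6$. By the Vapnik–Chervonenkis inequality [23], with probability at least $1-Ce^{-cn}$ each of them contains at least $n/2$ of the $x_t$. On these two events, $u^\top\nabla^2U(\vartheta)u\ge n\sigma'(12)/16$ for all $\vartheta\in\Theta$ and $|u|=1$. ∎

We will use the following consequence. Let $\theta'$ be a draw from $\pi_n$, independent of $\theta$ given the data. Let the smooth map $R:\mathbb R^d\to\mathbb R^d$ and the event $\mathcal G'\subset\mathcal G$ be determined by the data. Apply (2.2) to each coordinate of $R$ under $\pi_n(\cdot\mid\Theta)$, and then use (2.1). This gives

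$$
E\big[|R(\theta')-R(\theta)|^2;\ \mathcal G',\ \theta\in\Theta,\ \theta'\in\Theta\big]\le\frac Cn\,E\big[\|\nabla R(\theta)\|_F^2;\ \mathcal G',\ \theta\in\Theta\big].\tag{A.1}
$$

Put $\eta=(1-\varepsilon)/8$ and $N=\lceil1/\eta\rceil$. By Markov's inequality, a scheme with risk at most $\varepsilon$ satisfies

$$
P\big(d_{TV}(Q,\pi_n)\le1-4\eta\big)\ge1-\frac{1-8\eta}{1-4\eta}\ge4\eta.\tag{A.2}
$$

For an integer $m\le n/2$, split the data into blocks $D_0,D_1,D_2$ with index sets $\{1,\dots,m\}$, $A=\{m+1,\dots,2m\}$ and $\{2m+1,\dots,n\}$. Define the residual vector and the gradient of the middle block by

$$
r(\vartheta)=\big(\sigma(x_t\cdot\vartheta)-y_t\big)_{t\in A}\in\mathbb R^m,\qquad G(\vartheta)=\sum_{t\in A}r_t(\vartheta)x_t.
$$

A *gradient code* with finite alphabet $\mathcal W$ and radius $\varrho$ consists of a message $W=W(D_0,D_1,\omega)\in\mathcal W$ and sets $\mathcal L(w,\theta,D_0,D_2,\omega)\subset\mathbb R^d$. Each set must be covered by $N$ balls of radius $\varrho$, and we require

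$$
P\big(G(\theta)\in\mathcal L(W,\theta,D_0,D_2,\omega)\big)\ge3\eta.
$$

The next lemma turns an accurate scheme into a gradient code. Locating a vector through slabs in all directions, and returning a short list of candidates, are ideas from robust mean estimation [15, 6].

**Lemma A.2.** *There is $C_1=C_1(\eta)$ with the following property. If $d\ge C_1$ and $C_1d\le m\le n/2$, then a scheme with $M$ bits and risk at most $\varepsilon$ yields a gradient code with*

$$
|\mathcal W|\le2^M(3m/d)^{d^2},\qquad\varrho\le C_1\sqrt{n+d^3/n}.
$$

*Proof.* **Step 1: the message.** Let $H=\sum_{t\in A}\nabla^2f_t(\hat\theta_m)$, with $\hat\theta_m$ as in (3.1). Given $(\theta,D_0)$, the summands are independent and centered. Hence $E\|H\|_F^2\le mE|x_1|^4/16\le md^2$. The event $\mathcal G'=\mathcal G\cap\{\|H\|_F\le m\sqrt d\}$ therefore has probability at least $1-Ce^{-cn}-d/m$.

The Frobenius ball of radius $m\sqrt d$ has a $d^{3/2}$-net with at most $(1+2m/d)^{d^2}\le(3m/d)^{d^2}$ points. Let $\hat H$ be a net point nearest to $H$, and set $W=(w_{2m},\hat H)$.

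**Step 2: the unknown part of the score is nearly constant.** Write $\nabla U=K+R$, where

$$
K(\vartheta)=d\vartheta+\sum_{t\notin A}(\sigma(x_t\cdot\vartheta)-y_t)x_t+m\nabla F(\vartheta)+\hat H\vartheta,
$$

$$
R(\vartheta)=G(\vartheta)-m\nabla F(\vartheta)-\hat H\vartheta.
$$

The map $R$ is determined by the data. Both $K$ and $Q$ are determined by $(W,D_0,D_2,\omega)$. We have

$$
\nabla R(\theta)=\sum_{t\in A}\big[\nabla^2f_t(\theta)-\nabla^2f_t(\hat\theta_m)\big]+H-\hat H.
$$

Given $(\theta,D_0)$, the summands are again independent and centered. The conditional second moment of the Frobenius norm of their sum is at most

$$
m\,E_x\big[(x\cdot(\theta-\hat\theta_m))^2|x|^4\big]\le Cmd^2|\theta-\hat\theta_m|^2,
$$

where $x\sim N(0,I_d)$. By Lemma A.1(i), and since $\|H-\hat H\|_F^2\le d^3$ on $\mathcal G'$, the right side of (A.1) is at most $Cd^3/n$.

Let $\tau^2=C_\eta(n+d^3/n)$. If $C_\eta$ and $C_1$ are large enough, then

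$$
P\big(|R(\theta')-R(\theta)|>\tau/2\big)\le Ce^{-cd}+\frac dm+\frac{Cd^3}{n\tau^2}\le\frac{\eta^2}2.
$$

By Markov's inequality, with probability at least $1-\eta$, the event $\mathcal G$ holds and

$$
\pi_n\{\vartheta:|R(\vartheta)-R(\theta)|>\tau/2\}\le\eta.
$$

On $\mathcal G$, integration by parts gives, for every unit vector $u$,

$$
\int(u\cdot\nabla U)^2d\pi_n=\int u^\top\nabla^2U\,u\;d\pi_n\le4n.
$$

Thus $\pi_n\{|u\cdot\nabla U|>\tau/2\}\le16n/\tau^2\le\eta$. Since $K+R=\nabla U$, we conclude that, with probability at least $1-\eta$,

$$
\pi_n\{\vartheta:|u\cdot(K(\vartheta)+R(\theta))|\le\tau\}\ge1-2\eta\quad\text{for every unit }u.\tag{A.3}
$$

**Step 3: the list.** Define

$$
\mathcal C=\big\{v\in\mathbb R^d:\ Q\{\vartheta:|u\cdot(K(\vartheta)+v)|\le\tau\}\ge2\eta\ \text{ for every unit }u\big\}.
$$

By upper semicontinuity in $u$, it suffices to test a countable dense set of directions, so membership in $\mathcal C$ is measurable. By (A.2) and (A.3), $P(R(\theta)\in\mathcal C)\ge3\eta$. We take $\mathcal L=\mathcal C+m\nabla F(\theta)+\hat H\theta$.

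It remains to cover $\mathcal C$. Suppose that $v_1,\dots,v_N\in\mathcal C$ have pairwise distances above $8N^{5/2}\tau$. Let $g$ be a standard Gaussian vector in their span. With probability at least $1-1/4-1/5>0$, we have $|g|\le2\sqrt N$ and

$$
|g\cdot(v_i-v_j)|\ge\frac{|v_i-v_j|}{2N^2}\quad\text{for all }i\ne j.
$$

For such a $g$, the direction $u=g/|g|$ satisfies $|u\cdot(v_i-v_j)|>2\tau$. The $N$ corresponding sets in the definition of $\mathcal C$ are then disjoint. Each has $Q$-measure at least $2\eta$, which is impossible. A maximal separated subset of $\mathcal C$ thus provides a cover by fewer than $N$ balls of radius $8N^{5/2}\tau$. ∎

We now prepare to show that gradient codes must be long. Let $d_1=\lfloor d/2\rfloor$, and write $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$. Let $a_t\in\mathbb R^{d_1}$ be the first block of $x_t$. Put

$$
V=\mathbb R^{d_1}\times\operatorname{span}(\theta^{(2)}),\qquad q=\dim V^\perp=d-d_1-1.
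$$

Choose an orthonormal basis of $V^\perp$ measurably in $\theta^{(2)}$. Let $Z$ be the $m\times q$ matrix of the coordinates of $x_t$, $t\in A$, along this basis. Let $\xi=\theta^{(1)}+m^{-1/2}\zeta$, where $\zeta\sim N(0,I_{d_1})$ is independent of everything else. Writing $\Pi_V$ for the orthogonal projection onto $V$, let $\mathcal F$ be the sigma-field generated by

$$
\theta^{(2)},\quad \xi,\quad D_0,\quad \omega,\quad (\Pi_Vx_t,y_t)_{t\in A}.
$$

Since $\theta\in V$, the label $y_t$ depends on $x_t$ only through $\Pi_Vx_t$. This gives three facts.

(a) The matrix $Z$ is standard Gaussian and independent of $(\mathcal F,\theta,D_2)$. The block $D_1$, and hence any message $W$, is determined by $(\mathcal F,Z)$.

(b) The vector $r(\theta)$ is determined by $(\mathcal F,\theta^{(1)})$. The coordinates of $G(\theta)$ along $V^\perp$ are $Z^\top r(\theta)$.

(c) Let $\nu$ be the conditional law of $\theta^{(1)}$ given $\mathcal F$. By Bayes' rule, its negative log-density has Hessian
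$$
(d+m)I+\sum_{t\le2m}\sigma'(x_t\cdot\theta)a_ta_t^\top\succeq mI.
$$

The following lemma says that the residual vector stays away from every subspace of small proportional dimension. Its proof applies the Poincaré inequality twice, as in higher-order concentration arguments [1].

**Lemma A.3.** *There are $c_2,C_2>0$, depending only on $\eta$, such that the following holds for $C_2d\le m\le d^2$. There is an event $\Omega_0\in\mathcal F$ with $P(\Omega_0)\ge1-\eta/2$ on which every subspace $L\subset\mathbb R^m$ with $\dim L\le c_2m$ satisfies*

$$
\nu\big\{\operatorname{dist}(r(\theta),L)<c_2d/\sqrt m\big\}\le\eta.
$$

*Proof.* The hypothesis implies $d\ge C_2$, so both $d$ and $m/d$ may be assumed large. Write $z_t=x_t\cdot\theta$. Given $\theta$, these variables are independent $N(0,|\theta|^2)$. Also $P(1/2\le|\theta|\le2)\to1$. Hence, for an absolute constant $\kappa>0$, the event

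$$
\mathcal A=\big\{\#\{t\in A:z_t\in[1,2]\}\ge2\kappa m\big\}
$$

has probability tending to one as $d\to\infty$. Moreover,

$$
E\sum_{s,t\in A}(a_s\cdot a_t)^4\le C(md^4+m^2d^2)\le Cmd^4.
$$

Let $\Omega_0$ be the event on which

$$
\nu(\mathcal A)\ge1-\frac\eta3,\qquad\sum_{s,t\in A}(a_s\cdot a_t)^4\le C_\eta md^4,\qquad\Big\|\sum_{t\le2m}a_ta_t^\top\Big\|\le18m,\qquad\min_{t\in A}|a_t|^2\ge\frac d4.
$$

Markov's inequality and Gaussian tail bounds give $P(\Omega_0)\ge1-\eta/2$ for large $C_\eta$ and $C_2$. We work conditionally on $\mathcal F$, on this event.

Define $\rho\in\mathbb R^m$ by

$$
\rho_t=\sigma(z_t)-E_\nu\sigma(z_t)-E_\nu[\sigma'(z_t)]\,(z_t-E_\nu z_t).
$$

Then $E_\nu\rho=0$. The difference $r(\theta)-\rho$ is affine in $\theta^{(1)}$, so it lies in a fixed subspace $L_0$ of dimension at most $d$. With $L'=L+L_0$,

$$
\operatorname{dist}(r(\theta),L)^2\ge|\rho|^2-|\Pi_{L'}\rho|^2.\tag{A.4}
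$$

**Step 1: a lower bound on $|\rho|$.** On $\Omega_0$, the Hessian in (c) is at most $7mI$. A one-dimensional density proportional to $e^{-h}$ with $0\le h''\le7m$ is bounded by $\sqrt{7m/(2\pi)}$, as one sees by expanding $h$ at its minimum. Apply this on lines parallel to $a_t$. Since $|a_t|^2\ge d/4$, the density of $z_t$ under $\nu$ is at most $3\sqrt{m/d}$.

We have $\rho_t=\phi_t(z_t)$ with $\phi_t''=\sigma''$, and $\sigma''\le-c$ on $[1,2]$. For $s>0$, the set $\{z\in[1,2]:|\phi_t(z)|\le s\}$ has Lebesgue measure at most $C\sqrt s$. Indeed, if its measure exceeds $2\ell$, it contains three points with consecutive gaps at least $\ell$. The second divided difference of $\phi_t$ at these points has absolute value at least $c/2$ and at most $2s/\ell^2$.

Taking $s=\beta^2d/m$, we obtain

$$
\nu\{z_t\in[1,2],\ |\rho_t|\le\beta^2d/m\}\le C\beta.
$$

Choose $\beta=\beta(\eta)$ small. By Markov's inequality, with $\nu$-probability at least $1-\eta/3$, at most $\kappa m$ indices satisfy both conditions. Intersecting with $\mathcal A$ gives

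$$
\nu\big\{|\rho|^2\ge\kappa\beta^4d^2/m\big\}\ge1-2\eta/3.\tag{A.5}
$$

**Step 2: an upper bound on $|\Pi_{L'}\rho|$.** For $v\in\mathbb R^m$, the gradient of $v\cdot\rho$ in $\theta^{(1)}$ is

$$
\sum_{t\in A}v_t\big(\sigma'(z_t)-E_\nu\sigma'(z_t)\big)a_t,
$$

which has mean zero under $\nu$. Apply (2.2) to $v\cdot\rho$, and then to each coordinate of this gradient. We get

$$
E_\nu(v\cdot\rho)^2\le\frac1{m^2}E_\nu\Big\|\sum_{t\in A}v_t\sigma''(z_t)a_ta_t^\top\Big\|_F^2=\frac{v^\top\Lambda v}{m^2},
$$

where $\Lambda_{st}=E_\nu[\sigma''(z_s)\sigma''(z_t)](a_s\cdot a_t)^2$. On $\Omega_0$ we have $\|\Lambda\|_F^2\le C_\eta md^4$. Summing over an orthonormal basis of $L'$ yields

$$
E_\nu|\Pi_{L'}\rho|^2\le\frac{\operatorname{tr}(\Pi_{L'}\Lambda)}{m^2}\le\frac{\sqrt{\dim L'}\,\|\Lambda\|_F}{m^2}\le\frac{d^2}m\sqrt{C_\eta(c_2+1/C_2)}.
$$

For small $c_2$ and large $C_2$, Markov's inequality gives $|\Pi_{L'}\rho|^2\le\kappa\beta^4d^2/(2m)$ with $\nu$-probability at least $1-\eta/3$. We may also assume $c_2^2\le\kappa\beta^4/2$. The lemma now follows from (A.4) and (A.5). ∎

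The next argument extracts many robustly independent answers from a single message. A related device is the orthogonal vector game of [16].

**Lemma A.4.** *There are $c_3,C_3>0$, depending only on $\eta$, such that for $C_3d\le m\le d^2$ every gradient code with radius $\varrho\le c_3d^{3/2}/\sqrt m$ satisfies $\log|\mathcal W|\ge c_3md$.*

*Proof.* Set $c_3=c_2/8$, $k=\lfloor c_2m\rfloor$ and $\delta=c_2d/\sqrt m$. Given $(\mathcal F,Z)$, draw $k$ independent pairs $(\theta_j,D_{2,j})$ from the conditional law of $(\theta,D_2)$ given $\mathcal F$. By (a), each pair has the same joint law with $(\mathcal F,Z)$ as $(\theta,D_2)$. Also, $Z$ is independent of $\mathcal F$ and all these pairs jointly. Define the events

$$
\mathcal E_j(w)=\{G(\theta_j)\in\mathcal L(w,\theta_j,D_0,D_{2,j},\omega)\},
$$

$$
\mathcal I_j=\big\{\operatorname{dist}\big(r(\theta_j),\operatorname{span}\{r(\theta_i):i<j\}\big)\ge\delta\big\}.
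$$

We bound $P_*=P\big(\bigcap_{j\le k}(\mathcal E_j(W)\cap\mathcal I_j)\big)$ from both sides.

Let $s=P(\mathcal E_1(W)\mid\mathcal F,Z)$. Since $Es\ge3\eta$, we have $P(s\ge2\eta)\ge\eta$. Thus $\Omega_0\cap\{s\ge2\eta\}$ has probability at least $\eta/2$. On this event, condition on $(\mathcal F,Z)$ and on the first $j-1$ pairs. Then $\mathcal E_j(W)$ has probability $s\ge2\eta$. The span in $\mathcal I_j$ is fixed and has dimension less than $c_2m$, so $\mathcal I_j$ has probability at least $1-\eta$ by Lemma A.3. Their intersection has probability at least $\eta$. Therefore

$$
P_*\ge\eta^{k+1}/2.\tag{A.6}
$$

For the upper bound, fix $w\in\mathcal W$ and condition on $\mathcal F$ and all $k$ pairs. This fixes the vectors $r(\theta_j)$, the events $\mathcal I_j$ and the sets $\mathcal L(w,\theta_j,D_0,D_{2,j},\omega)$, while $Z$ remains standard Gaussian. By (b), the event $\mathcal E_j(w)$ forces $Z^\top r(\theta_j)$ into one of $N$ fixed balls of radius $\varrho$ in $\mathbb R^q$.

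Suppose that all the $\mathcal I_j$ hold. Given $Z^\top r(\theta_i)$ for $i<j$, the vector $Z^\top r(\theta_j)$ is Gaussian with covariance $\delta_j^2I_q$. Here $\delta_j\ge\delta$ is the distance appearing in $\mathcal I_j$. Since $q\ge d/3$, we have

$$
\frac{e\varrho^2}{q\delta^2}\le\frac{3e}{64}\le e^{-2}.
$$

By (2.3), the conditional probability of landing in one of the balls is at most $Ne^{-q}$. Multiplying over $j$ and summing over $w$ gives

$$
P_*\le|\mathcal W|\,(Ne^{-q})^k.\tag{A.7}
$$

For large $C_3$, (A.6) and (A.7) imply

$$
\log|\mathcal W|\ge k\big(q-\log(N/\eta)\big)-\log(2/\eta)\ge kd/4\ge c_3md.\qquad∎
$$

### A.1. Proof of Theorem 4.1

Let $\gamma=\min\{1/2,\ c_3^2/(2C_1^2)\}$ and $m=\lfloor\gamma\min\{n,d^3/n\}\rfloor$. Then $m\le n/2$, $m\le d^{3/2}$ and

$$
n+\frac{d^3}n\le\frac{2\gamma d^3}m.
$$

The condition $C_\varepsilon d\le n\le d^2/C_\varepsilon$ gives $d\ge C_\varepsilon^2$ and $m/d\ge\gamma C_\varepsilon-1$. For large $C_\varepsilon$, Lemma A.2 therefore turns any scheme with $M$ bits and risk at most $\varepsilon$ into a gradient code of radius at most $c_3d^{3/2}/\sqrt m$. Lemma A.4 gives

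$$
M\log2+d^2\log(3m/d)\ge c_3md.
$$

When $m/d$ is large, the second term is at most $c_3md/2$. Hence $M\ge c_3md/2\ge c_\varepsilon\min\{nd,d^4/n\}$. ∎

### A.2. Proof of Proposition 4.1

Apply (A.1) with $R(\vartheta)=\vartheta$ and $\mathcal G'=\mathcal G$. For $\tau^2=C_\eta d/n$ and large $d$, we obtain $P(|\theta'-\theta|>\tau)\le\eta^2$. By Markov's inequality and (A.2), with probability at least $3\eta$, the ball of radius $\tau$ around $\theta$ has $Q$-measure at least $\eta$.

Fix the seed and a value of the final state. The centers of balls of radius $\tau$ with $Q$-measure at least $\eta$ are covered by at most $1/\eta$ balls of radius $2\tau$. By (2.3), each of these has prior measure at most $(4e\tau^2)^{d/2}$. Since $\theta$ is independent of the seed,

$$
3\eta\le2^M\eta^{-1}(4eC_\eta d/n)^{d/2}.
$$

Taking logarithms proves the claim when $n/d$ is large. ∎

## Appendix B. Proofs in Section 5

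### B.1. Proof of Theorem 5.1

**Step 1: rounding.** Rounding changes $S_t$ by at most one in norm, so Lemma A.1(i) applies to the pilot estimators used by the scheme. Let $\tilde U$ be (3.2) with these pilot estimators and with no other rounding. Let $\tilde Q$ be the distribution on $\Theta$ with density proportional to $e^{-\tilde U}$.

The failure state has probability at most $Ce^{-cn}$. Outside it, rounding changes $\tilde U$ by at most $Cnd^2n^{-5}\le Cn^{-2}$, uniformly on $\Theta$. Thus $d_{TV}(Q,\tilde Q)\le Cn^{-2}$, and it suffices to study $\tilde Q$.

If $m=n$, then $\tilde Q=\pi_n(\cdot\mid\Theta)$, whose risk is $P(\theta\notin\Theta)\le e^{-cd}$. Assume from now on that $m\le n/2$.

**Step 2: strong convexity.** For $p=2$, on $\Theta$ we have

$$
\nabla^2\tilde U\succeq\frac{c_0n}2I+\sum_{t>m}\nabla^2f_t(\hat\theta_{t-1}).
$$

For $p=1$, the same holds without the sum. Fix a unit vector $u$. The variables $u^\top\nabla^2f_t(\hat\theta_{t-1})u$ are martingale differences, bounded in absolute value by $1+(x_t\cdot u)^2$. Their conditional moment generating functions are therefore at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Hence their sum exceeds $c_0n/8$ in absolute value with probability at most $2e^{-cn}$.

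The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^d$ points. For $n\ge Cd$, a union bound gives an event $\mathcal H$, determined by the data, with $P(\mathcal H^c)\le Ce^{-cn}$, on which $\nabla^2\tilde U\succeq(c_0n/4)I$ on $\Theta$.

**Step 3: reduction to the true parameter.** On $\mathcal H$, convexity of total variation, Pinsker's inequality and (2.2) give

$$
\begin{aligned}
d_{TV}(\pi_n,\tilde Q)&\le\pi_n(\Theta^c)+\pi_n(\Theta)\,d_{TV}\big(\pi_n(\cdot\mid\Theta),\tilde Q\big)\\
&\le\pi_n(\Theta^c)+\Big(\frac Cn\int_\Theta|\nabla U-\nabla\tilde U|^2d\pi_n\Big)^{1/2}.
\end{aligned}
$$

Both $U$ and $\tilde U$ are determined by the data. Jensen's inequality and (2.1) then yield

$$
E\,d_{TV}(\pi_n,\tilde Q)\le Ce^{-cd}+\Big(\frac CnE\big[|\nabla U(\theta)-\nabla\tilde U(\theta)|^2;\ \theta\in\Theta\big]\Big)^{1/2}.\tag{B.1}
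$$

**Step 4: the martingale.** By (3.2),

$$
\nabla U(\theta)-\nabla\tilde U(\theta)=\sum_{t>m}\big[\nabla f_t(\theta)-\nabla T_t(\theta)\big].
$$

Let $\Delta_t=\theta-\hat\theta_{t-1}$. The vector $x_t$ is independent of $\theta$ and of the past. The $t$-th summand is

$$
\big[\sigma(x_t\cdot\theta)-\sigma(x_t\cdot\hat\theta_{t-1})-\mathbf 1_{\{p=2\}}\sigma'(x_t\cdot\hat\theta_{t-1})\,x_t\cdot\Delta_t\big]x_t
$$

minus its conditional mean given $\theta$ and the past. The displayed vector has norm at most $|x_t\cdot\Delta_t|^p|x_t|$, so its conditional second moment is at most $Cd|\Delta_t|^{2p}$. By orthogonality of martingale differences and Lemma A.1(i), for $\theta\in\Theta$,

$$
E\big[|\nabla U(\theta)-\nabla\tilde U(\theta)|^2\mid\theta\big]\le Cd\sum_{t=m+1}^n\Big(\frac d{d+t}\Big)^p.
$$

The right side is at most $Cd^3/(m+d)$ for $p=2$, and at most $Cd^2\log(1+n/d)$ for $p=1$. Substituting into (B.1) proves (5.1).

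**Step 5: memory.** Take $p=2$ and $m=\lceil C\varepsilon^{-2}d^3/n\rceil$ if this is at most $n/2$, and take $m=n$ otherwise. For large $d$, the risk is at most $\varepsilon$. In both cases,

$$
md+d^2\le C_\varepsilon\min\{nd,\ d^2+d^4/n\}.
$$

If $n\ge C_\varepsilon d^2\log d$, the choice $p=1$, $m=0$ has risk at most $\varepsilon$ and uses $O(d\log n)$ bits. ∎

### B.2. Proof of Proposition 5.1

Split the data into two halves. In the first pass, compute the sum of $y_tx_t$ over each half, which determines a pilot estimator (3.1) for that half. In the second pass, run the scheme with $m=0$ and $p=2$, expanding each $f_t$ at the pilot estimator of the opposite half. With the same rounding as before, the memory is $O(d^2\log n)$ bits.

Condition on $\theta$ and on one half of the data. The terms contributed by the other half to the sums in Steps 2 and 4 are then independent and centered. Step 2 applies to each half, with threshold $c_0n/16$ in place of $c_0n/8$. In Step 4, each half has second moment at most $Cnd(d/n)^2=Cd^3/n$. The triangle inequality and (B.1) give the stated risk. ∎
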